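\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\YP}{Y^{\rm P}}
\newcommand{\YS}{Y^{\rm S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\emin}{\underline{e}}
\newcommand{\Mall}{\mathcal{M}_{\rm all}}
\newcommand{\Mmon}{\mathcal{M}_{\rm mon}}
\newcommand{\Mid}{\mathcal{M}_{\rm id}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{How Much Selection Can a Test Score Remove?\\ Limits of Experimental Selection Correction with $k$ Test Items}
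\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Athey, Chetty and Imbens use an experiment on a short term outcome, a test score, to remove selection bias from an observational estimate of a long term effect. Their argument needs the score to reveal the confounder. We ask how much can be learned when the test consists of $k$ binary items that only measure it with noise. We assume that the items, the treatment and the bounded long term potential outcome are independent given ability, that there is overlap, and that the outcome regression and the propensity score are H\"older functions of the expected score, with exponents in $(0,1]$ that sum to $s$. The worst-case bias of the original formula is then of order $k^{-s/2}$. No method has a better worst-case order if the item response curves are unknown and either only total scores are recorded or the curves are unrestricted. Our main result concerns item-level data when the curves are unknown but monotone in a scalar ability. The largest width of the identified set is then $k^{-s}$, up to a power of $\log k$. This requires no smoothness of the curves and no condition on the distribution of ability. With samples of size $N\ge k^3$, the minimax error in the same model is $(k\min\{k,\log N\})^{-s/2}$, again up to a power of $\log k$. The error of the original method can therefore be squared, but at sample sizes polynomial in $k$ it can be improved by at most a logarithmic factor.
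\end{abstract}

\section{Introduction}

Long term outcomes are usually found in administrative records, where treatment is not randomized, and seldom in experiments, where it is. \citet{aci} show how to put the two sources together. Both samples record a secondary outcome, and only the observational sample records the primary one. Under their assumption of latent unconfoundedness, treatment is as good as random among units with the same secondary potential outcome. The experiment supplies the distribution of that potential outcome, and the average effect on the primary outcome is identified.

In their application the treatment is a small class, the secondary outcome is a third grade test score, and the natural confounder is ability. A score, however, is computed from a finite number of answers. Two students with the same score need not have the same ability, and a school that assigns classes by ability still selects among them. Some bias therefore survives the correction. The question we address is how much of it is due to the method and how much to the data.

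Formally, the test has $k$ binary items that are independent given ability. The probability of answering an item correctly, as a function of ability, is its response curve. These curves are unknown, and may differ between items and between treatments. The outcome regression and the propensity score depend on ability through the expected score, and have H\"older exponents $\alpha,\beta\in(0,1]$. We write $s=\alpha+\beta$, so that $s=2$ in the Lipschitz case. Table \ref{tab} summarizes the results on identification.

\begin{table}[tbh]
\caption{Largest Width of the Identified Set under Assumptions \ref{a1}--\ref{a3}, up to Constants}
\label{tab}
\centering
\vspace{0.7em}
\begin{tabular}{lll}
\toprule
Recorded & Response curves & Width\\
\midrule
Total score & unknown, monotone in a scalar ability & $k^{-s/2}$\\
All items & unknown, unrestricted & $k^{-s/2}$\\
All items & unknown, monotone in a scalar ability & between $k^{-s}$ and $k^{-s}\log^{3s}k$\\
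All items & the same for all items & $k^{-s}$\\
\bottomrule
\end{tabular}
\end{table}

Several papers allow for a confounder that the secondary outcome does not reveal. \citet{ghassami} and \citet{ikmw} restore point identification by treating additional variables as proxies. \citet{kawato} has the experiment collect a second measurement that removes the confounding. These arguments rely on completeness conditions, and a variable with finitely many values cannot be complete for a continuously distributed ability. \citet{gst} give bounds from proxies without completeness, and \citet{obradovic} characterizes identified sets under restrictions on the regression of the primary on the secondary potential outcome. \citet{lockwood} study adjustment for pretreatment covariates measured with error. To our knowledge, the best accuracy that a test of given length allows has not been determined in this literature.

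For identical items, the related problem of recovering the distribution of ability is well understood. \citet{tian} and \citet{vinayak} show that the mixing distribution of a binomial can be learned to Wasserstein distance $1/k$ from unlimited data, and to distance $1/\sqrt{k\log N}$ in a range of finite sample sizes. Our example with identical items and our lower bound for that case adapt their use of polynomial approximation and moment matching. Similar approximations are used for average effects in panel models with a known likelihood \citep{ddl,dw}. All of this work starts from a known conditional distribution of the measurements. For unknown monotone curves, the model of \citet{mokken}, the closest results we know are those of \citet{douglas} and \citet{he}. They show, under conditions on the derivatives of the curves, that observationally equivalent curves approach each other as the test grows. We need a rate, and it has to be much finer than the standard error $k^{-1/2}$ of the score.

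Our first and main contribution is to show that unknown monotone curves are almost as informative as known identical ones in the worst case. Two observationally equivalent models have response probabilities that differ by $O(\log^3k)$ \emph{in total over all $k$ items}, at all but a negligible set of expected scores. Their average treatment effects differ by $O(k^{-s}\log^{3s}k)$. The key step is the construction of a statistic whose expectation is close to a step function of ability, simultaneously for all monotone systems of curves that pass near a given point. An example shows that the exponent $s$ cannot be improved.

Our second contribution is to show that this gain needs both the item responses and the restriction on the curves. If either is dropped, the formula of \citet{aci} already has the best possible worst-case order.

Our third contribution is to determine, up to a power of $\log k$, the minimax error at every sample size $N\ge k^3$. Reducing the error of the original formula by any fixed power of $k$ requires a sample that is exponential in a power of $k$.

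\section{Two Examples}

We begin with two examples. The first shows the bias that noise in the score leaves behind. The second shows, for a very special test, that most of this bias can be removed.

\subsection{Set Up}

Each unit has a treatment $W\in\{0,1\}$, primary potential outcomes $\YP(w)\in[0,1]$, and potential item responses $Z(w)=(Z_1(w),\dots,Z_k(w))\in\{0,1\}^k$, where $k\ge2$. The secondary potential outcome is the score $\YS(w)=k^{-1}\sum_jZ_j(w)$. Realized values are written without the argument $w$. In the observational sample ($G={\rm O}$) we see $(W,Z,\YP)$. In the experimental sample ($G={\rm E}$) we see $(W,Z)$. There are no pretreatment variables. Unless we condition on $G={\rm E}$, probabilities refer to the observational population. The estimand is
\[
\tau=\E[\YP(1)-\YP(0)].
\]

\begin{assumption}\label{a1}{\sc (Validity of the Experiment)}
Treatment is completely randomized in the experiment, and for $w=0,1$ the distribution of $Z(w)$ is the same in the two populations.
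\end{assumption}

\begin{assumption}\label{a2}{\sc (Independence Given Ability)}
There is a latent variable $\eta$ such that, for $w=0,1$, the variables $W,\YP(w),Z_1(w),\dots,Z_k(w)$ are mutually independent given $\eta$.
\end{assumption}

Treatment may affect the primary outcome directly, but luck on the test may not. Define the response curves and the expected score by
\[
p_{wj}(\eta)=\pr(Z_j(w)=1\mid\eta),\qquad T(w)=\frac1k\sum_{j=1}^kp_{wj}(\eta).
\]
Fix $\alpha,\beta\in(0,1]$, $L>0$ and $\emin\in(0,1/2)$, and put $s=\alpha+\beta$.

\begin{assumption}\label{a3}{\sc (Overlap and Smoothness)}
For $w=0,1$ there are functions $e_w:[0,1]\to[\emin,1]$ and $m_w:[0,1]\to[0,1]$ such that
\[
\pr(W=w\mid\eta)=e_w(T(w)),\qquad \E[\YP(w)\mid\eta]=m_w(T(w)),
\]
\[
|m_w(t)-m_w(t')|\le L|t-t'|^\alpha,\qquad |e_w(t)-e_w(t')|\le L|t-t'|^\beta.
\]
\end{assumption}

Thus latent unconfoundedness holds, in mean, for the expected score $T(w)$. It need not hold for the score itself. Some of our results also use the following restriction.

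\begin{assumption}\label{a4}{\sc (Monotone Items)}
Ability $\eta$ is scalar and every $p_{wj}$ is nondecreasing.
\end{assumption}

Let $\Mall$ be the set of models satisfying Assumptions \ref{a1}--\ref{a3}. Let $\Mmon\subset\Mall$ consist of those that also satisfy Assumption \ref{a4}, and $\Mid\subset\Mmon$ of those with $p_{w1}=\dots=p_{wk}$ for each $w$. Two models are observationally equivalent if they give the same distribution of the data in both samples. For a class $\mathcal M$, the largest width of the identified set is
\[
\Delta_k(\mathcal M)=\sup\{|\tau-\tilde\tau|:\ \text{the two models are in $\mathcal M$ and observationally equivalent}\}.
\]
We write $\Delta_k^{\rm S}(\mathcal M)$ for the same quantity when only $\YS$, and not $Z$, is recorded. The letters $c$ and $C$ denote positive constants that depend only on $(\alpha,\beta,L,\emin)$ and may change from line to line.

The formula of \citet{aci} averages the observational regression over the experimental distribution of the score. It is $\tau^{\rm LU}=\theta_1-\theta_0$, where
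\[
\theta_w=\E[\kappa_w(\YS)\mid W=w,G={\rm E}],\qquad \kappa_w(y)=\E[\YP\mid \YS=y,W=w].
\]
More generally, for any score $S$ define
\[
\theta_w(S)=\E\left[\frac{\E[\one_{W=w}\YP\mid S]}{\pr(W=w\mid S)}\right].
\]
By Assumption \ref{a1}, $\theta_w=\theta_w(\YS(w))$.

\begin{lemma}\label{l1}
Suppose that Assumptions \ref{a2} and \ref{a3} hold, and that $S\in[0,1]$ is independent of $(W,\YP(w))$ given $\eta$. Then
\[
\bigl|\theta_w(S)-\E[\YP(w)]\bigr|\le\frac{L^2}{\emin}\Bigl(\E\bigl[(S-T(w))^2\bigr]\Bigr)^{s/2}.
\]
\end{lemma}

Proofs are in the appendix. Because $\E[(\YS(w)-T(w))^2]\le1/(4k)$, every model in $\Mall$ satisfies
\begin{equation}\label{bias}
|\tau^{\rm LU}-\tau|\le\frac{2L^2}{\emin}(4k)^{-s/2}.
\end{equation}

\subsection{A Binary Ability Example}\label{ex1}

Let $\eta=\pm1$ with equal probability. Let $Z(0)=Z(1)$, with each item answered correctly with probability $(1+\epsilon\eta)/2$, where $\epsilon=1/(2\sqrt k)$. The primary outcomes are binary, and
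\[
\pr(W=1\mid\eta)=\tfrac12+a\eta,\qquad \E[\YP(1)\mid\eta]=\tfrac12+b\eta,\qquad \E[\YP(0)\mid\eta]=\tfrac12,
\]
with $a=ck^{-\beta/2}$ and $b=ck^{-\alpha/2}$. Call this model A. It has $\tau=0$.

A bounded function with Lipschitz constant $O(\sqrt k)$ has H\"older constant $O(k^{\alpha/2})$ for the exponent $\alpha$, and similarly for $\beta$. Here $\eta$ is such a function of the expected score. Model A therefore belongs to $\Mid$ if $c\le1/4$ is small enough.

By Bayes' rule, $\E[\eta\mid Z]=r(\YS)$ with $r(y)=\tanh\{k(2y-1)\artanh\epsilon\}$. Hence
\begin{equation}\label{modelB}
\pr(W=1\mid Z)=\tfrac12+a\,r(\YS),\qquad
\E[\YP\mid W=1,Z]=\tfrac12+b\,\frac{r(\YS)+2a}{1+2a\,r(\YS)}.
\end{equation}
Now let model B declare the answer sheet itself to be ability, a device due to \citet{suppes}. That is, $\tilde\eta=Z(0)=Z(1)$ has the distribution that $Z$ has in model A. Use the two expressions in (\ref{modelB}) as the propensity score and the mean of $\YP(1)$, and leave $\YP(0)$ unchanged. Since $r$ is bounded and has Lipschitz constant at most $2\sqrt k$, model B belongs to $\Mall$ for small $c$. It is observationally equivalent to model A. Its score has no noise, so its average effect equals $\tau^{\rm LU}$. Using $\E[r(\YS)]=0$,
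\begin{equation}\label{gap}
\tau^{\rm LU}=2ab\,\E\left[\frac{1-r(\YS)^2}{1+2a\,r(\YS)}\right]\ge\frac{ab}2.
\end{equation}
The inequality holds because $a\le1/4$ and $\E[r(\YS)^2]\le(4\epsilon/3)^2(k+k^2\epsilon^2)=5/9$. The order in (\ref{bias}) is therefore attained.

\subsection{An Example with Identical Items}\label{ex2}

Suppose next that we know the model to be in $\Mid$. Fix $w$ and write $T=T(w)$. The product of $n\le k$ different items has conditional mean $T^n$. Consequently, for every polynomial $f$ of degree at most $k$, the experiment identifies $\E[f(T)]$, and the observational sample identifies $\E[\one_{W=w}f(T)]$ and $\E[\one_{W=w}\YP f(T)]$.

This allows us to work with a score that is never observed. Write $T=(1-\cos\vartheta)/2$ with $\vartheta\in[0,\pi]$. Let $\xi$ be an independent angle whose density is the Fej\'er--Korovkin kernel, proportional to
\[
\left|\sum_{n=0}^k\sin\left(\frac{(n+1)\pi}{k+2}\right)\exp(\ii n\xi)\right|^2.
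\]
This is an even trigonometric polynomial of degree $k$, and $\E[\cos\xi]=\cos(\pi/(k+2))$. Put $S^*=(1-\cos(\vartheta+\xi))/2$. For any Borel set $B$, $\pr(S^*\in B\mid\eta)$ is an even trigonometric polynomial of degree at most $k$ in $\vartheta$, and so a polynomial of degree at most $k$ in $T$. It follows that $\theta_w(S^*)$ is identified. Moreover $|S^*-T|\le|\sin(\xi/2)|$, so that
\[
\E[(S^*-T)^2]\le\frac{\pi^2}{4(k+2)^2}.
\]
This is the variance bound for an ordinary test with $(k+2)^2/\pi^2$ items. Lemma \ref{l1} gives
\begin{equation}\label{idupper}
\Delta_k(\Mid)\le Ck^{-s}.
\end{equation}

\section{The General Case}

The second example depends on the items being exact copies of each other. Once the curves differ, products of items no longer have conditional means that are known functions of $T$. Model B shows that this matters, because the data may then be explained with no noise at all. We first record what follows from that example, and then show that monotonicity is enough to recover nearly the whole gain.

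\subsection{When the Original Formula Cannot Be Improved}

\begin{theorem}\label{t1}
The supremum of $|\tau^{\rm LU}-\tau|$ over each of $\Mid$, $\Mmon$ and $\Mall$ lies between $ck^{-s/2}$ and $Ck^{-s/2}$. The same bounds hold for $\Delta_k(\Mall)$ and for $\Delta_k^{\rm S}(\Mmon)$.
\end{theorem}

\begin{remark}
The lower bound for $\Delta_k(\Mall)$ persists if the curves are required to be monotone in a two-dimensional ability with unrestricted distribution. In model B, number the answer sheets and place the $n$th at the point $(n,-n)$. No two of these points are comparable, so each item response extends to a coordinatewise nondecreasing function on the plane.
\end{remark}

\subsection{Unknown Monotone Response Curves}

The following is our main result.

\begin{theorem}\label{t2}
For all $k\ge2$,
\[
c\,k^{-s}\ \le\ \Delta_k(\Mid)\ \le\ \Delta_k(\Mmon)\ \le\ C\left(\frac{\log^3k}{k}\right)^{s}.
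\]
The lower bound is given by two models with the same response curves, the same distribution of ability and the same propensity score, and with average effects of opposite sign.
\end{theorem}

The curves in $\Mmon$ may cross, jump or be flat, and the distribution of ability may have atoms and gaps. The two models being compared may have different curves.

\subsection{Locating Ability Without Knowing the Curves}

Fix a treatment arm. Under Assumption \ref{a4}, the vectors $p=(p_{w1}(\eta),\dots,p_{wk}(\eta))$ are totally ordered coordinatewise. Take the closure of this set of vectors, add $(0,\dots,0)$ and $(1,\dots,1)$, and fill the gaps with line segments. The result is a path $\gamma:[0,k]\to[0,1]^k$ with nondecreasing coordinates such that
\begin{equation}\label{path}
\sum_j\gamma_j(u)=u,\qquad \|\gamma(u)-\gamma(u')\|_1=|u-u'|,\qquad p=\gamma(kT(w)).
\end{equation}
If $f$ is a multilinear polynomial, then $\E[f(Z(w))\mid\eta]=f(p)$. We would like $f(p)$ to indicate whether $p$ lies above or below a given point $q$ on the path, whatever the rest of the path looks like. All that we know about $\delta=p-q$ is that its coordinates have a common sign, which means $\|\delta\|_1=|\sum_j\delta_j|$. The next lemma shows that this is enough, even when it holds only approximately.

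\begin{lemma}\label{l2}
Let $k$ exceed a sufficiently large absolute constant, and let $\lambda\ge10\log k$. There is a real multilinear polynomial $\Phi_\lambda$ in $k$ variables with the following properties. For $\delta\in[-1,1]^k$ write $A=\sum_j\delta_j$.

\noindent $(i)$ $|\Phi_\lambda(\delta)|\le k\exp(k/(2\lambda^2))$.

\noindent $(ii)$ If $\|\delta\|_1\le|A|+100\lambda^2\log k$, then $|\Phi_\lambda(\delta)|\le3$. If in addition $|A|\ge200\lambda\log k$, then $|\Phi_\lambda(\delta)-\one_{A>0}|\le k^{-7}$.
\end{lemma}

The polynomial is a smoothed Fourier inversion, in the spirit of a deconvolution kernel \citep{stefanski}, in which $\exp(\ii\omega A)$ is replaced by $\prod_j(1+\ii\omega\delta_j)$. For real $\omega$ this product can be exponentially large. If the $\delta_j$ have a common sign, however, it is bounded on a disc tangent to the real axis at zero, above or below the axis according to that sign. Bounds on tangent discs also play a role in population recovery \citep{psw}. Here we need a single kernel whose contour of integration can be moved to either disc, and a doubly exponential cutoff provides one.

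The tolerance in part $(ii)$ is quadratic in $\lambda$, while the width of the step is linear. Hence a rough agreement between two paths lets us compare them on windows narrow enough to prove a closer agreement, and the argument can be repeated.

To state the outcome, let $\delta^{(j)}$ be $\delta$ with its $j$th coordinate set to zero. Let $\Lambda$ consist of the scales $\lambda_*,2\lambda_*,4\lambda_*,\dots$, ending with the first one that is at least $\sqrt k$. Let $\F(\lambda_*)$ be the finite set of multilinear polynomials
\[
1,\qquad z_j,\qquad \Phi_\lambda(z-q),\qquad \Phi_\lambda\bigl((z-q)^{(j)}\bigr),\qquad z_j\,\Phi_\lambda\bigl((z-q)^{(j)}\bigr),
\]
where $1\le j\le k$, $\lambda\in\Lambda$ and $q\in\{0,1/k,\dots,1\}^k$. Each $f$ and $w$ give three observable moments,
\begin{equation}\label{moments}
\E[f(Z)\mid W=w,G={\rm E}],\qquad \E[\one_{W=w}f(Z)],\qquad \E[\one_{W=w}\YP f(Z)].
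\end{equation}

\begin{lemma}\label{l3}
There are $k_0$ and $C_0\ge10$, depending only on $(\alpha,\beta,L,\emin)$, such that the following holds for $k\ge k_0$ and $\lambda_*\ge C_0\log k$. Suppose that the moments (\ref{moments}) of two models in $\Mmon$ differ by at most $k^{-7}$, for all $f\in\F(\lambda_*)$ and both $w$. Then
\[
|\tau-\tilde\tau|\le C\left(\frac{\lambda_*\log^2k}{k}\right)^s.
\]
In each arm, moreover, $\|\gamma(u)-\tilde\gamma(u)\|_1\le C\lambda_*\log^2k$ outside a set of values $u$ of $kT(w)$ that has probability at most $k^{-3}$ in either model.
\end{lemma}

\begin{remark}
For observationally equivalent models we may take $\lambda_*=C_0\log k$. As functions of the expected score, the response curves are then determined with an average error per item of $O(k^{-1}\log^3k)$ outside the exceptional set.
\end{remark}

\section{Estimation}

Part $(i)$ of Lemma \ref{l2} indicates the cost of a sharp step: the statistic may take very large values. The next theorem shows that no estimator avoids this cost. Suppose that we have $N$ independent units in the observational sample and $N$ in each arm of the experiment. Define
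\[
R_{k,N}(\mathcal M)=\inf_{\hat\tau}\sup_{\mathcal M}\E|\hat\tau-\tau|,\qquad
r_{k,N}=\bigl(k\min\{k,\log N\}\bigr)^{-s/2}.
\]

\begin{theorem}\label{t3}
For all $k\ge2$ and $N\ge k^3$,
\[
c\,r_{k,N}\ \le\ R_{k,N}(\Mid)\ \le\ R_{k,N}(\Mmon)\ \le\ C(\log k)^{3s}\,r_{k,N}.
\]
The lower bound continues to hold if the experiment is infinitely large and the response curves, the distribution of ability and the propensity score are known.
\end{theorem}

For $N<k^{36}$ the upper bound is attained by the imputation estimator of \citet{aci}, with one cell for each value of the score. For larger $N$ it is attained by reporting the effect in a model that fits the sample versions of (\ref{moments}). We have not tried to optimize the exponent $36$, and we do not claim that the second estimator can be computed efficiently.

\begin{remark}
In the Lipschitz case the imputation estimator has worst-case error of order $1/k$. An error of order $k^{-1-x}$, with $0<x\le1$, requires $\log N$ to be at least of order $k^x$. No sample size gives a worst-case error of smaller order than $k^{-2}$.
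\end{remark}

\section{Conclusion}

When the secondary outcome is a test of $k$ items that measures the confounder with noise, experimental selection correction leaves a worst-case bias of order $k^{-s/2}$ under our assumptions. With item responses and a single monotone ability, the population distributions determine the effect to within the square of that error, up to logarithms, even though the curves are otherwise unknown. At sample sizes polynomial in $k$, at most a logarithmic part of this gain is available. A substantial reduction in worst-case error must then come from a longer test or from stronger assumptions.

We do not know whether any logarithmic factor is needed in Theorem \ref{t2}, and we have not treated H\"older exponents above one. The constants in Lemma \ref{l2} are large, so the upper bound for unknown curves describes orders of magnitude in $k$ and does not give useful numerical bounds for tests of ordinary length.

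\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\centerline{\sc Appendix: Proofs of Results}
\bigskip

\noindent{\bf Proof of Lemma \ref{l1}:}
Drop the index $w$ from $e_w$, $m_w$ and $T(w)$. By conditional independence,
\[
\pr(W=w\mid S)=\E[e(T)\mid S],\qquad \E[\one_{W=w}\YP\mid S]=\E[e(T)m(T)\mid S].
\]
Therefore
\[
\theta_w(S)-\E[m(T)]=\E\left[\frac{{\rm Cov}(e(T),m(T)\mid S)}{\E[e(T)\mid S]}\right].
\]
The denominator is at least $\emin$. By Jensen's inequality,
\[
\E[{\rm Var}(m(T)\mid S)]\le\E[(m(T)-m(S))^2]\le L^2\bigl(\E[(T-S)^2]\bigr)^\alpha,
\]
and the same holds for $e$ with exponent $\beta$. The Cauchy--Schwarz inequality completes the proof. $\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{t1}:}
The upper bounds follow from (\ref{bias}), because $\tau^{\rm LU}$ is determined by the data on total scores. Models A and B of Section \ref{ex1}, together with (\ref{gap}), give the lower bounds for the bias and for $\Delta_k(\Mall)$.

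For $\Delta^{\rm S}_k(\Mmon)$, modify model B. Let $\tilde\eta$ have the distribution of $\YS$ in model A, and put $Z_j(0)=Z_j(1)=\one_{k\tilde\eta\ge j}$. The score and the expected score both equal $\tilde\eta$. Keep the propensity score and outcome means of model B, which depend only on the score. This model is in $\Mmon$, gives the same data on total scores as model A, and has the average effect in (\ref{gap}). $\square$

\bigskip
\noindent{\bf Proof of Lemma \ref{l2}:}
Write $\ell=\log k$ and $\sigma=10\lambda\sqrt\ell$. Define
\[
\Pi(\omega)=\prod_{j=1}^k(1+\ii\omega\delta_j),\qquad
\Gamma(\omega)=\exp(-\sigma^2\omega^2)\Pi(\omega),\qquad
\psi(\omega)=\exp\bigl\{-2k\exp(\lambda-1/\omega)\bigr\},
\]
and
\[
\Phi_\lambda(\delta)=\frac12+\frac1\pi\int_0^{1/\lambda}\psi(\omega)\,\im\Gamma(\omega)\,\frac{d\omega}\omega.
\]
This is a real multilinear polynomial in $\delta$. For real $\omega>0$ we have $|\im\Pi(\omega)|\le|\Pi(\omega)-1|\le k\omega(1+\omega^2)^{k/2}$, which gives $(i)$. Since $\Phi_\lambda(-\delta)=1-\Phi_\lambda(\delta)$, it suffices for $(ii)$ to bound $|\Phi_\lambda(\delta)-1|$ when $A\ge0$.

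\smallskip
\noindent{\it Step 1: bounds in the complex plane.}
Write $\omega=x+\ii y$. Then $|1+\ii\omega\delta_j|^2=1-2y\delta_j+|\omega|^2\delta_j^2$. Also $\sum_j\delta_j^2\le\|\delta\|_1\le A+\sigma^2$. Hence
\[
|\Pi(\omega)|\le\exp\bigl\{-yA+|\omega|^2(A+\sigma^2)/2\bigr\}.
\]
On the disc $\mathcal D=\{\omega:|\omega|^2\le y\}$ this gives
\begin{equation}\label{disc}
|\Gamma(\omega)|\le\exp\bigl\{-\tfrac12\sigma^2x^2+\tfrac32\sigma^2y^2-\tfrac12Ay\bigr\}.
\end{equation}
In particular,
\begin{equation}\label{small}
|\Gamma(\omega)|\le k^{-10}\qquad\text{if }\omega\in\mathcal D,\quad x\ge0.49/\lambda,\quad y\le0.1/\lambda.
\end{equation}
Put $\zeta=1/\omega$, so that $d\omega/\omega=-d\zeta/\zeta$. The line $\im\zeta=-1$ corresponds to the boundary of $\mathcal D$. In the strip $|\im\zeta|\le1$ we have $\re\exp(\lambda-\zeta)\ge\frac12\exp(\lambda-\re\zeta)$, because $\cos1>1/2$. In that strip, therefore,
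\begin{equation}\label{cut}
|\psi|\le\exp\{-k\exp(\lambda-\re\zeta)\}\le1,\qquad |\psi-1|\le2k\exp(\lambda-\re\zeta).
\end{equation}

\smallskip
\noindent{\it Step 2: moving the contour to the disc.}
The integral in the definition of $\Phi_\lambda$ is the limit, as $R\to\infty$, of the imaginary part of $\int\psi\Gamma\,d\omega/\omega$ taken from $\zeta=R$ to $\zeta=\lambda$. The integrand is analytic for $\re\zeta>0$. By Cauchy's theorem we may use the polygonal path
\[
R\ \to\ R-\ii\ \to\ 2\lambda-\ii\ \to\ \lambda-\ii\ \to\ \lambda
\]
in the $\zeta$ plane. We consider its four segments in turn.

The first contributes $O(1/R)$ for fixed $k$ and $\lambda$. On the second, $\omega\in\mathcal D$ and $y\le x/2$, so $|\Gamma|\le1$ by (\ref{disc}). By (\ref{cut}), replacing $\psi$ by one on this segment changes the integral by at most
\[
\int_{2\lambda}^\infty2k\exp(\lambda-t)\frac{dt}t\le k\exp(-\lambda)\le k^{-9}.
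\]
On the third, $\omega=(t+\ii)/(t^2+1)$ with $\lambda\le t\le2\lambda$. Here (\ref{small}) applies, and the contribution is at most $k^{-10}$. On the fourth, $|\psi|\le\exp(-k)$, $|\exp(-\sigma^2\omega^2)|\le1$, and $|\Pi|\le(1+1/\lambda)^k\le\exp(k/2)$. Its contribution is at most $\exp(-k/2)$.

It remains to evaluate the imaginary part of $\int\Gamma\,d\omega/\omega$ from $\omega_R=1/(R-\ii)$ to $\omega_1=1/(2\lambda-\ii)$.

\smallskip
\noindent{\it Step 3: moving the contour into the disc.}
Choose $y_0\in[1/\sigma,\,0.1/\lambda]$, and let $x_1=\re\omega_1\in[0.49/\lambda,\,0.5/\lambda]$. Since $\Gamma$ is entire, we may integrate along the circular arc from $\omega_R$ to $\ii|\omega_R|$, and then along the polygonal path
\[
\ii|\omega_R|\ \to\ \ii y_0\ \to\ x_1+\ii y_0\ \to\ \omega_1.
\]
Because $\Gamma(0)=1$ and $\arg\omega_R\to0$, the contribution of the arc tends to $\ii\pi/2$. On the imaginary axis both $\Gamma$ and $d\omega/\omega$ are real, so that segment adds nothing to the imaginary part. The horizontal segment lies in $\mathcal D$, since on it $|\omega|^2\le\lambda^{-2}\le1/\sigma\le y_0$. The last segment lies in $\mathcal D$ by convexity, and contributes at most $k^{-10}$ by (\ref{small}).

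On the horizontal segment we use (\ref{disc}) and $|\omega|\ge y_0$. Collecting terms, we obtain for large $k$
\[
|\Phi_\lambda(\delta)-1|\le\frac1{\sqrt{2\pi}\,\sigma y_0}\exp\bigl\{\tfrac32\sigma^2y_0^2-\tfrac12Ay_0\bigr\}+k^{-8}.
\]
With $y_0=1/\sigma$ the right side is at most $2$. With $y_0=0.1/\lambda$ and $A\ge200\lambda\ell$ the exponent is at most $1.5\ell-10\ell$, and the right side is at most $k^{-7}$. $\square$

\bigskip
\noindent{\bf Proof of Lemma \ref{l3}:}
Fix an arm $w$ and write $\ell=\log k$. Let $\mu$ be the distribution of $u=kT(w)$ in the first model, and regard $e=e_w$ and $m=m_w$ as functions of $u\in[0,k]$. Tildes refer to the second model. In an integral against $\mu$, a polynomial is evaluated at $\gamma(u)$. In an integral against $\tilde\mu$, it is evaluated at $\tilde\gamma(u)$. With this convention the moments (\ref{moments}) in the first model are
\[
\int f\,d\mu,\qquad\int fe\,d\mu,\qquad\int fem\,d\mu,
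\]
and we have to compare $\int m\,d\mu$ with $\int\tilde m\,d\tilde\mu$.

Put $\nu=\mu+\tilde\mu$ and $D(u)=\|\gamma(u)-\tilde\gamma(u)\|_1$. By (\ref{path}), $D$ has Lipschitz constant at most $2$. Call $h\in[0,k]$ \emph{heavy} if $\nu([h-1,h+1])\ge k^{-4}$. A unit interval containing a point that is not heavy has $\nu$-measure below $k^{-4}$. The points that are not heavy therefore have total $\nu$-measure at most $k^{-3}$.

\smallskip
\noindent{\it Step 1: steps that work in both models.}
Fix $\lambda\in\Lambda$ and let $\rho=201\lambda\ell$. For $v\in[0,k]$ choose a grid point $q$ with $\|q-\gamma(v)\|_1\le1$, and put
\[
H_v^0(z)=\Phi_\lambda(z-q),\qquad H_v^j(z)=\Phi_\lambda\bigl((z-q)^{(j)}\bigr),\quad j=1,\dots,k.
\]
Let $p$ be $\gamma(u)$ or $\tilde\gamma(u)$, and let $\delta$ be $p-q$ or $(p-q)^{(j)}$. By (\ref{path}), the sum $A$ of the coordinates of $\delta$ satisfies
\[
|A-(u-v)|\le2,\qquad \|\delta\|_1\le|u-v|+D(v)+1\le|A|+D(v)+3.
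\]
Call $v$ \emph{admissible} if $D(v)\le99\lambda^2\ell$. For admissible $v$, Lemma \ref{l2} gives, along both paths and for $j=0,\dots,k$,
\begin{equation}\label{step}
|H_v^j|\le3,\qquad\text{and}\qquad |H_v^j-\one_{u>v}|\le k^{-7}\ \text{ if }|u-v|\ge\rho.
\end{equation}
Put $H_v^j=1$ for $v<0$ and $H_v^j=0$ for $v>k$. Then (\ref{step}) holds for these $v$ as well, and we also call them admissible.

\smallskip
\noindent{\it Step 2: local comparison.}
We claim that if $h$ is heavy and $D(h)\le\lambda^2\ell$, then
\begin{equation}\label{local}
D(h)\le C_1\lambda\ell^2,\quad
|e(h)-\tilde e(h)|\le C_1\Bigl(\frac{\lambda\ell^2}k\Bigr)^\beta,\quad
|m(h)-\tilde m(h)|\le C_1\Bigl(\frac{\lambda\ell^2}k\Bigr)^\alpha,
\end{equation}
provided $C_0$ is large enough. The constant $C_1$ does not depend on $C_0$.

Let $I_n=[h-2n\rho,h+2n\rho]$ and $\epsilon_0=\emin/100$. Since $\nu(I_1)\ge k^{-4}$ and $\nu$ has total mass $2$, there is an $n$ with $1\le n\le C\ell$ and $\nu(I_{n+1})\le(1+\epsilon_0)\nu(I_n)$. Put $M=\nu(I_n)\ge k^{-4}$ and $v_\pm=h\pm(2n+1)\rho$. If $v_\pm$ lies in $[0,k]$, then $D(v_\pm)\le\lambda^2\ell+C\lambda\ell^2$. Both points are thus admissible when $C_0$ is large.

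Let $\chi^j=H^j_{v_-}-H^j_{v_+}$. By (\ref{step}), along both paths, $|\chi^j-\one_{I_n}|$ is at most $6$ on $I_{n+1}\setminus I_n$ and at most $2k^{-7}$ elsewhere. For large $k$, therefore,
\begin{equation}\label{window}
\int|\chi^j-\one_{I_n}|\,d\mu+\int|\chi^j-\one_{I_n}|\,d\tilde\mu\le7\epsilon_0M.
\end{equation}
The integrals of $\chi^0$ in the two models differ by at most $2k^{-7}$. Hence $|\mu(I_n)-\tilde\mu(I_n)|\le8\epsilon_0M$, and $\tilde\mu(I_n)\ge0.4M$. Together with (\ref{window}), this shows that for any function $\tilde\phi$ with values in $[\emin,1]$,
\begin{equation}\label{positive}
\int\chi^j\tilde\phi\,d\tilde\mu\ge0.3\,\emin M.
\end{equation}

Now take $(\chi,\phi,g)$ to be one of
\[
(\chi^j,1,\gamma_j)\ \text{ with }1\le j\le k,\qquad(\chi^0,1,e),\qquad(\chi^0,e,m),
\]
and let $\tilde\phi$ and $\tilde g$ be the corresponding functions in the second model. In each case $\int\chi\phi\,d\mu$ and $\int\chi\phi g\,d\mu$ differ from their counterparts in the second model by at most $2k^{-7}$. In the first case this holds because $z_j\chi^j(z)$ is a difference of two members of $\F(\lambda_*)\cup\{0\}$. Consequently, up to an error of at most $4k^{-7}$,
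\[
\bigl(\tilde g(h)-g(h)\bigr)\int\chi\tilde\phi\,d\tilde\mu
=\int\chi\phi\,\bigl(g-g(h)\bigr)\,d\mu-\int\chi\tilde\phi\,\bigl(\tilde g-\tilde g(h)\bigr)\,d\tilde\mu.
\]
By (\ref{window}), $|\chi|$ has integral at most $2M$ in each model, and $|\chi|\le2k^{-7}$ outside $I_{n+1}$. Using (\ref{positive}), we get
\[
|\tilde g(h)-g(h)|\le C\bigl(\osc g+\osc\tilde g+k^{-3}\bigr),
\]
where $\osc$ is the oscillation on $I_{n+1}\cap[0,k]$. This interval has length at most $C\lambda\ell^2$. For $g=e$ and $g=m$, Assumption \ref{a3} now gives the last two bounds in (\ref{local}). By monotonicity and (\ref{path}), each of $\sum_j\osc\gamma_j$ and $\sum_j\osc\tilde\gamma_j$ equals the length of the interval. Summing over $j$ gives the first bound.

\smallskip
\noindent{\it Step 3: descending through the scales.}
Let $h$ be heavy, and take $C_0\ge4C_1$. At the largest scale in $\Lambda$ we have $D(h)\le k\le\lambda^2\ell$. Whenever $D(h)\le\lambda^2\ell$ for some $\lambda\in\Lambda$, Step 2 gives
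\[
D(h)\le C_1\lambda\ell^2\le(\lambda/2)^2\ell.
\]
By induction, $D(h)\le\lambda_*^2\ell$, and (\ref{local}) holds with $\lambda=\lambda_*$ at every heavy point. This proves the second assertion of the lemma.

\smallskip
\noindent{\it Step 4: from local comparisons to the mean.}
Let $\lambda=\lambda_*$. Let $\mathcal I$ be the set of integers $n$ for which some heavy point $h_n$ satisfies $|n\rho-h_n|\le2\rho$. For large $k$ it has at most $k$ elements. For $n\in\mathcal I$, the points $n\rho$ and $(n+1)\rho$ are within $3\rho$ of $h_n$ and hence admissible. Put
\[
\chi_n=H^0_{n\rho}-H^0_{(n+1)\rho}.
\]
Consider a point $u$, on either path, and let $n_0=\lfloor u/\rho\rfloor$. By (\ref{step}), $|\chi_n|\le6$ for all $n\in\mathcal I$, and $|\chi_n|\le2k^{-7}$ unless $|n-n_0|\le1$. If $u$ is heavy, the three integers $n_0-1,n_0,n_0+1$ belong to $\mathcal I$. Their terms add up to $H^0_{(n_0-1)\rho}-H^0_{(n_0+2)\rho}$, which is within $2k^{-7}$ of one. It follows that
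\begin{equation}\label{unity}
\int\Bigl|1-\sum_{n\in\mathcal I}\chi_n\Bigr|\,d\mu+\int\Bigl|1-\sum_{n\in\mathcal I}\chi_n\Bigr|\,d\tilde\mu\le Ck^{-3}.
\end{equation}

We apply the doubly robust formula of \citet{rrz} in each window. Put $\bar m_n=m(h_n)$ and $\bar e_n=e(h_n)$, and define
\[
\Psi=\sum_{n\in\mathcal I}\int\chi_n\left(\bar m_n+\frac{e\,(m-\bar m_n)}{\bar e_n}\right)d\mu.
\]
Define $\tilde\Psi$ in the same way from $(\tilde\mu,\tilde e,\tilde m)$, keeping the same polynomials $\chi_n$ and the same constants $\bar m_n,\bar e_n$. The hypothesis on the moments gives $|\Psi-\tilde\Psi|\le Ck^{-6}$. Furthermore,
\[
\sum_{n\in\mathcal I}\int\chi_n\tilde m\,d\tilde\mu-\tilde\Psi
=\sum_{n\in\mathcal I}\int\chi_n\,(\tilde m-\bar m_n)\left(1-\frac{\tilde e}{\bar e_n}\right)d\tilde\mu.
\]
At each $u$, the terms with $|n-n_0|>1$ add up to at most $Ck^{-6}$. For the other terms, of which there are at most three, $|u-h_n|\le4\rho$. For them (\ref{local}) and Assumption \ref{a3} give
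\[
|\tilde m(u)-\bar m_n|\le C(\lambda_*\ell^2/k)^\alpha,\qquad|\tilde e(u)-\bar e_n|\le C(\lambda_*\ell^2/k)^\beta.
\]
Combining this with (\ref{unity}) and $s\le2$, we find
\[
\Bigl|\int\tilde m\,d\tilde\mu-\tilde\Psi\Bigr|\le C(\lambda_*\ell^2/k)^s.
\]
The same argument bounds $|\int m\,d\mu-\Psi|$. The triangle inequality and a sum over the two arms complete the proof. $\square$

\bigskip
The lower bounds in Theorems \ref{t2} and \ref{t3} come from one construction.

\begin{lemma}\label{l4}
For each integer $d$ with $1\le d\le k$ there are two models in $\Mid$ that differ only in $m_1$ and have average effects $\tau_-=-\tau_+\ge c(kd)^{-s/2}$. The distributions of one observational unit are within $2^{-d}$ in total variation, and they are equal if $d=k$.
\end{lemma}

\noindent{\bf Proof:}
Let $\eta$ be uniform on $[1/4,3/4]$, with $p_{wj}(\eta)=\eta$ and $Z(0)=Z(1)$. Divide this interval into $\lceil2\sqrt{k/d}\rceil$ equal blocks, and each block into $2(d+1)$ equal cells. On each cell place the tent function of height one that vanishes at the ends of the cell.

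Within a block, consider the coefficient vectors in $[-1,1]^{2(d+1)}$ for which the linear combination of tents is orthogonal to all polynomials of degree at most $d$. They form a nonempty polytope, cut from the cube by $d+1$ linear equations. At an extreme point at least $d+1$ coefficients equal $\pm1$. Choose an extreme point in each block, and let $g$ be the resulting function, extended by zero to $[0,1]$. Then
\[
|g|\le1,\qquad\E[g(\eta)]=0,\qquad\E[g(\eta)^2]\ge\tfrac16,\qquad|g(t)-g(t')|\le48\sqrt{kd}\,|t-t'|.
\]
Let $a=c(kd)^{-\beta/2}$ and $b=c(kd)^{-\alpha/2}$. Take the primary outcomes to be binary, with
\[
e_1=\frac{1+ag}2,\qquad e_0=\frac{1-ag}2,\qquad m_0=\frac12,\qquad m_1=\frac12\pm\frac{bg}{1+ag}.
\]
For small $c$ both models are in $\Mid$. Their average effects are
\[
\tau_\pm=\pm b\,\E\left[\frac{g}{1+ag}\right]=\mp ab\,\E\left[\frac{g^2}{1+ag}\right],
\]
so that $\tau_-=-\tau_+\ge ab/12$.

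The products $e_1m_1$ in the two models differ by $bg$. Let $P_t$ be the distribution of $k$ independent items with success probability $t$. The total variation distance for one observational unit is then $b\sum_z|\E[g(\eta)P_\eta(z)]|$. It suffices to bound this sum conditionally on $\eta$ lying in a given block $B$. Let $t_0$ be the midpoint of $B$. We have
\[
\frac{P_\eta(z)}{P_{t_0}(z)}=\prod_{j=1}^k\left(1+\frac{(\eta-t_0)(z_j-t_0)}{t_0(1-t_0)}\right).
\]
Products of the centered items over distinct subsets are orthogonal under $P_{t_0}$. The Cauchy--Schwarz inequality therefore gives
\[
\Bigl(\sum_z\bigl|\E[g(\eta)P_\eta(z)\mid\eta\in B]\bigr|\Bigr)^2
\le\sum_{n=0}^k\binom kn\frac{\bigl(\E[g(\eta)(\eta-t_0)^n\mid\eta\in B]\bigr)^2}{(t_0(1-t_0))^n}.
\]
The terms with $n\le d$ vanish, so the sum is zero if $d=k$. For the remaining terms use $(\eta-t_0)^2\le d/(64k)$, $t_0(1-t_0)\ge3/16$ and $\binom kn\le(3k/n)^n$. The sum is at most $\sum_{n>d}4^{-n}\le4^{-d}$. $\square$

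\bigskip
\noindent{\bf Proof of Theorem \ref{t2}:}
The lower bound is Lemma \ref{l4} with $d=k$. For $k\ge k_0$ the upper bound is Lemma \ref{l3} with $\lambda_*=C_0\log k$. For $2\le k<k_0$ it holds after enlarging $C$, because $|\tau|\le1$. $\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{t3}:}
For the lower bound use Lemma \ref{l4} with $d=\min\{k,\lceil\log_2N\rceil+1\}$. The experimental data have the same distribution in the two models, and the observational samples are within $1/2$ in total variation. The two distributions of the data thus share a common part of mass at least $1/2$. Since $|\hat\tau-\tau_+|+|\hat\tau-\tau_-|\ge|\tau_+-\tau_-|$, every estimator has expected error at least $|\tau_+-\tau_-|/4\ge c\,r_{k,N}$ in one of the models.

For the upper bound we may again assume that $k$ is large. Suppose first that $k^3\le N<k^{36}$. Estimate $\kappa_w(y)$ by the mean of $\YP$ in the observational cell $\{W=w,\YS=y\}$, or by zero if the cell is empty. Average these estimates over arm $w$ of the experiment. Let $\pi_y=\pr(\YS(w)=y)$. The cell count $n_y$ is binomial with success probability at least $\emin\pi_y$, so for $\pi_y>0$,
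\[
\E[(\hat\kappa_w(y)-\kappa_w(y))^2]\le\E\left[\frac2{n_y+1}\right]\le\frac2{N\emin\pi_y}.
\]
Since $\sum_y\sqrt{\pi_y}\le\sqrt{k+1}$, the expected error in estimating $\tau^{\rm LU}$ is at most $C\sqrt{k/N}\le C/k$. By (\ref{bias}), the expected error in estimating $\tau$ is at most $Ck^{-s/2}\le C(\log k)^{s/2}r_{k,N}$.

Suppose next that $N\ge k^{36}$. Put
\[
\lambda_*=\max\Bigl\{C_0\log k,\ \sqrt{2k/\log N}\Bigr\}.
\]
By Lemma \ref{l2}$(i)$, every $f\in\F(\lambda_*)$ is bounded by $kN^{1/4}$ on $\{0,1\}^k$. Also $\log|\F(\lambda_*)|\le2k\log k$. By Hoeffding's inequality, the probability that some sample version of a moment in (\ref{moments}) is in error by $k^{-7}/2$ or more is at most
\[
12\,|\F(\lambda_*)|\exp\left(-\frac{\sqrt N}{8k^{16}}\right)\le12\exp\left(2k\log k-\frac{k^2}8\right)\le k^{-2}.
\]
Let $\hat\tau$ be the supremum of the average effect over the models in $\Mmon$ whose moments all differ from the sample moments by less than $k^{-7}/2$. Put $\hat\tau=-1$ if there is no such model. This is a lower semicontinuous, and hence measurable, function of the sample moments.

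Outside the event just bounded, the true model is among these models, and the moments of any other are within $k^{-7}$ of the true ones. Lemma \ref{l3} then gives
\[
\E|\hat\tau-\tau|\le C\left(\frac{\lambda_*\log^2k}k\right)^s+2k^{-2}\le C(\log k)^{3s}\,r_{k,N}.\qquad\square
\]

\newpage
\end{document}
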